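# Locally Optimal Safe Explicable Planning Is PLS-Complete at a Fixed Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Explicable Planning (SEP) seeks a deterministic stationary policy that does well in a human's model of an agent while keeping, from every state, a fraction $\delta$ of the optimal return in the agent's own model. Its greedy solver, PAG+, is policy iteration that skips unsafe changes. It stops at a *stable* policy, meaning that no safe change of one action improves the human's values. Without the safety bound, policy iteration is strongly polynomial at any fixed discount factor. We prove that, with the bound, finding an exactly stable policy is PLS-complete. This holds for every fixed rational human discount factor in $[0.99,1)$ and every fixed rational bound and agent discount factor in $(0,1)$. The hard instances have at most two actions per state and different dynamics in the two models. Thus no polynomial-time algorithm delivers even a local optimum unless every problem in PLS is solvable in polynomial time. We also show unconditionally that PAG+ can take exponentially many iterations at every fixed rational discount factor in $(0,1)$.

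## Introduction

An AI agent that works beside people is judged by what they expect of it, and their expectations may rest on a wrong picture of the agent. Meeting those expectations makes the agent easier to work with, but may also lead it into danger.

Hanni, Boateng, and Zhang (2023) formalized this tension as Safe Explicable Planning. They gave an exact method, PDT+, which enumerates the safe policies, and a greedy method, PAG+, which changes an action whenever the human prefers the change and safety allows it. They observed that both may have to explore exponentially many policies, and asked for more efficient methods. The greedy method looks like the one to improve, since its unconstrained counterpart is provably fast.

Consider a robot carrying a tray, whose user would like it to take two shortcuts. Each shortcut is safe alone, but the two together exceed the safety margin. Once the robot adopts the first, the second is blocked. It becomes available again only if other changes make the first unattractive. We show that such blocking and unblocking can express every polynomial local search problem.

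We keep the assumptions of SEP. Both models are known, they share their states and actions, and policies are stationary and deterministic. We ask for as little as possible: any safe policy with no safe improving change of a single action.

Our main result, Theorem 1, is that this task is PLS-complete for each fixed human discount factor in $[0.99,1)$. It applies to all algorithms and to every stronger goal, including larger neighborhoods and Pareto optimality. Theorem 2 gives an unconditional exponential lower bound for PAG+ under every scanning order. We also give a small example in which PAG+ returns a dominated policy. Stability is therefore the guarantee that PAG+ actually provides.

The fixed discount is the main obstacle in the proof. A local search must feed its output back into its input, but information in a discounted model fades at every step. We build an amplifier out of the safety bound. It stores an encoded string, emits it at a larger scale, and cannot become stuck on an invalid string.

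## RELATED WORK

Global optimization under constraints is known to be hard. Feinberg (2000) proved NP-hardness for deterministic policies in constrained Markov decision processes (MDPs). Pineda, Wray, and Zilberstein (2015) did so for lexicographic objectives with slack. The closest result is that of Gan and Mandal (2026). They impose a cost bound after every reachable history and prove that approximating the best stationary policy is NP-hard at every fixed discount factor. These results leave open whether local optima are easy to find. Chang (2023) gives locally convergent methods for constraints imposed at all states, with shared dynamics and a different notion of local optimality.

PAG+ is also related to policy iteration, which is strongly polynomial at a fixed discount factor (Ye 2011; Hansen, Miltersen, and Zwick 2013; Scherrer 2016). Lower bounds for it use undiscounted criteria or discount factors tending to one (Fearnley 2010; Hollanders, Delvenne, and Jungers 2012; Zhong and Ye 2026), or restrict which improvements are made (Melekopoglou and Condon 1994). Fearnley and Savani (2015) simulate circuits in MDPs to show that Dantzig's rule is PSPACE-complete to predict. All of these concern particular algorithms, since linear programming solves the underlying problem. Theorem 1 concerns the problem itself. We borrow the idea of evaluating circuits through action preferences, and Theorem 2 uses delayed resets in the spirit of Fearnley's counter.

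The class PLS is due to Johnson, Papadimitriou, and Yannakakis (1988). Many weighted problems are complete for it (Schäffer and Yannakakis 1991), but to our knowledge no such result was known for SEP. Our reduction keeps a witness for each successful step of a prefix search, as in the connection between PLS and NP queries of Buss and Krajíček (1994). Our code is a standard expander code (Tanner 1981; Sipser and Spielman 1996) with symbols grouped by vertex, as in Roth and Skachek (2006). The new ingredient is the amplifier.

## PROBLEM FORMULATION

An instance consists of an agent's MDP $\mathcal M_R$, a human's MDP $\mathcal M_R^H$, and a bound $\delta\in(0,1)$. All data are rational and written in binary. We write $V_R^\pi,\gamma_R$ for values and discount in the first model, and $V_H^\pi,Q_H^\pi,\gamma$ for the second. We take the agent's rewards to be nonnegative, so its optimal policy $\pi^*$ is safe in the following sense. A model is *acyclic* if its only cycle is at a zero-reward terminal state $\bot$.

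**Definition 1.** A policy $\pi$ is *safe* if $V_R^\pi(s)\ge\delta V_R^{\pi^*}(s)$ for all $s$. A *switch* changes $\pi(s)$ to $a$ at one state, and is *improving* if $Q_H^\pi(s,a)>V_H^\pi(s)$. A safe policy is *stable* if no improving switch yields a safe policy.

A switch changes $V_H^\pi$ by $Q_H^\pi(s,a)-V_H^\pi(s)$ times a nonnegative vector whose entry at $s$ is at least one. Hence every Pareto optimal safe policy is stable.

PAG+ first prunes actions with $Q_R^{\pi^*}(s,a)<\delta V_R^{\pi^*}(s)$, which no safe policy uses. Starting from $\pi^*$, it then performs *sweeps*. A sweep evaluates the current policy once in the human's model, scans the states, and makes each improving switch that is safe when scanned. PAG+ stops after a sweep with no change, so its output is stable. The published test uses a weak inequality, which the current action always passes. We read it as strict. In our instances two distinct actions never tie.

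A problem in PLS has an initial solution, a feasibility test, an integer objective, and a procedure that finds a better neighbor if one exists. All four are computable in polynomial time, and the goal is a local optimum. Every such problem reduces to the following one.

> **Ascent.** We are given circuits for a set $L\subseteq\{0,1\}^n$ containing $0^n$, and for a map $F:L\to L$ with $F(w)\ge w$ in lexicographic order. Find $w\in L$ with $F(w)=w$.

To see this, encode a solution as a 1, followed by its objective value and then the solution itself. Let $F$ send $0^n$ to the initial solution, and every other solution to a better neighbor if it has one, or else to itself.

## HARDNESS OF SAFE POLICY ASCENT

We first develop a language of networks that compiles into SEP instances. We then use it to solve Ascent. Complete proofs are in Appendix A.

### Human Models from Signed Networks

A *network* has finitely many nodes, each carrying one or two *bits*. A *configuration* $x$ sets every bit on (1) or off (0). Node $u$ has an output $y_u$ and an input

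$$\sigma_u=h_u+\sum_v G_{uv}y_v. \tag{1}$$

Each bit also has a *pull*. It *wants to flip* if it is off with positive pull or on with negative pull. There are two kinds of node.

A **unit** $u$ has one bit, with pull $\sigma_u$, and output $y_u=x_u\sigma_u$.

A **pair** $p$ has $h_p=0$ and two bits $(p,0)$ and $(p,1)$. Put $c=3/2$ and $t_b=(2b-1)\sigma_p$, and define $v_0,v_1$ by

$$v_b=\begin{cases}-t_b&\text{if }(p,b)\text{ is off},\\ -c+\gamma^2v_{1-b}&\text{if }(p,b)\text{ is on}.\end{cases} \tag{2}$$

The output is $y_p=(v_0+v_1)/2$, and the pull of $(p,b)$ is $-c+\gamma^2v_{1-b}+t_b$. A pair with both bits on is *jammed*.

A network is *admissible* if it comes with positive weights $\lambda_u$ such that

$$\sum_v|G_{uv}|\lambda_v\le\begin{cases}\gamma\lambda_u&\text{for units }u,\\ \gamma\lambda_u/4&\text{for pairs }u.\end{cases} \tag{3}$$

An acyclic network of units is always admissible, since weights can be chosen in topological order.

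**Lemma 1.** In an admissible network, each configuration determines unique outputs. One can construct in polynomial time an MDP with discount $\gamma$ whose policies are the configurations. In it, $Q(s,1)-Q(s,0)$ is a positive multiple of the pull of bit $s$.

**Proof Sketch:** The output $y_u/\lambda_u$ is represented as the difference between a value and that of a reference state. A negative coefficient exchanges the two.

**Lemma 2.** Let $\gamma\in[0.99,1)$ and $|\sigma_p|\le1.2$.

(a) If $p$ is jammed, then $y_p<-75$ and both of its bits want to flip.

(b) If $p$ is not jammed, then $|y_p|\le2$.

(c) If $t_b\ge0.8$ and $(p,b)$ is off, then a bit of $p$ wants to flip.

**Proof Sketch:** A jammed pair is a cycle that pays the cost $c$ repeatedly. Otherwise the cost is paid at most once.

### Safety Bounds from Monotone Circuits

A *guarded network* labels every bit as a *key*, a *lock*, or *free*. Each lock $\ell$ has a *guard*, which is a circuit of binary AND and OR gates over the keys. A configuration is *legal* if every lock that is on has a true guard. It is *stable* if it is legal and no bit that wants to flip can do so legally.

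It is always legal to flip a free bit, turn a key on, or turn a lock off. In a stable configuration a free unit therefore outputs $\max(0,\sigma_u)$. We call a free unit with input $1-2y_a-2y_{a'}$ a *NOR unit*. If $y_a,y_{a'}\ge0$, its output lies in $[0,1]$. If each of them is either $0$ or at least $1/2$, it outputs their exact Boolean NOR.

**Lemma 3.** Given an MDP with at most two actions per state, one can in polynomial time perturb its rewards and compute a rational $\epsilon>0$ with the following property. Under every policy, each difference $Q(s,1)-Q(s,0)$ has absolute value at least $\epsilon$, and keeps its old sign if it was nonzero.

**Proof Sketch:** Add geometrically decreasing rewards to action 1.

**Lemma 4.** Fix rational $\gamma_R,\delta\in(0,1)$. From an admissible guarded network one can construct in polynomial time an SEP instance in which every stable policy restricts to a stable configuration. The instance has at most two actions per state, an acyclic agent model, no pruned actions, and no ties.

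If every guard is a single key, there is a simpler instance. Its human model is that of Lemma 1, its safe policies are the legal configurations, and no action is pruned. Its $\pi^*$ has exactly the keys on.

**Proof Sketch:** A lock that is on uses up the whole safety margin, so its guard must lead only to keys that are on. An OR gate is itself a choice of action and could be stuck on the wrong input. We add circuits to the human's model that steer these choices.

### Erasure Decoding by Monotone Circuits

The keys of $N$ pairs define *lists* $\Lambda_j=\{b:(p_j,b)\text{ is on}\}$. We write $\omega\in\Lambda$ if $\omega_j\in\Lambda_j$ for every $j$. A jammed pair has the list $\{0,1\}$, which acts as an erasure. A single erasure has little effect on an average over all pairs, so we need a code that removes small sets of erasures.

**Lemma 5.** In time polynomial in $n$ one can construct an injective linear map $E:\mathbb F_2^n\to\mathbb F_2^N$ and an AND/OR circuit that maps lists $\Lambda$ to lists $\Lambda'_j\subseteq\Lambda_j$, such that:

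(a) if $E(w)\in\Lambda$, then $E(w)\in\Lambda'$;

(b) if at most $N/5$ lists of $\Lambda$ equal $\{0,1\}$, then no list of $\Lambda'$ does.

**Proof Sketch:** Use an expander code and repeatedly delete local codewords that a neighbor does not support. This procedure is monotone.

### Local Search via Amplifier Chains

Fix an instance $(L,F)$ of Ascent. The network has *levels* $i=1,\dots,n$. Level $i$ is a chain of *stages* $t=1,\dots,T_i$. Each stage has $N$ pairs $p_{i,t,j}$, whose bits are keys, and $2N$ units $\ell_{i,t,j,b}$, whose bits are locks.

A stage is *empty* if all its locks are off. It *holds* $w$ if the locks that are on are exactly those with $b=E(w)_j$, and each of them has output at least $0.8$. Put $z_i=0$ if the last stage of level $i$ is empty, and $z_i=1$ otherwise. A string is *$i$-valid* if it lies in $L$ and begins with $z_1\cdots z_{i-1}1$.

**Mirrors.** Let $g_k$ be the NOR unit on $\ell_{k,T_k,1,0}$ and $\ell_{k,T_k,1,1}$. Two units $m_{k,0}$ and $m_{k,1}$, whose bits are keys, have inputs $2y(g_k)-1$ and $1-2y(g_k)$ respectively. They will report $z_k$ to the guards.

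**Proposals.** A circuit of NOR units, of depth $D\ge1$, reads the locks of all last stages. When each last stage is empty or holds a string of $L$, the circuit finds the string $w$ in the last nonempty one, taking $w=0^n$ if there is none. It outputs the $2N$ indicators $[E(F(w))_j=b]$. We denote these output units by $\ell_{i,0,j,b}$, for every $i$. They act as a stage 0 that holds $F(w)$.

**Stages.** Set $T_i=21D+70(n-i)$, and define

$$\sigma(p_{i,t,j})=y(\ell_{i,t-1,j,1})-y(\ell_{i,t-1,j,0}), \tag{4}$$

$$\sigma(\ell_{i,t,j,b})=1+\frac1{10N}\sum_{j'}y(p_{i,t,j'})+2\sum_{k<i}\bigl(y(m_{k,0})+y(m_{k,1})-1\bigr). \tag{5}$$

**Guards.** Apply Lemma 5 to the lists $\Lambda$ of stage $(i,t)$, obtaining $\Lambda'$. Take a Boolean circuit on $(\omega,z_1,\dots,z_{i-1})$ that tests whether $\omega$ encodes an $i$-valid string, and push its negations to the inputs. Replace the literal $[\omega_j=b]$ by $[b\in\Lambda'_j]$, and the literal $[z_k=b]$ by the key $m_{k,b}$. The guard of $\ell_{i,t,j,b}$ requires that this monotone circuit accept, that every list of $\Lambda'$ be nonempty, and that $b\in\Lambda'_j$.

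**Lemma 6.** For $\gamma\in[0.99,1)$ this network is admissible. In every stable configuration, $z=z_1\cdots z_n$ lies in $L$ and $F(z)=z$.

**Proof Sketch:** Locks in stage $t$ have weight $0.9^t$, so the signal in the MDP grows by $10/9$ per stage. This pays for the losses in the proposal circuit. Many jams would turn off all locks of a stage, and a few jams can be cleared safely. So each stage is empty or holds a valid string. A valid proposal fills its whole chain, which gives $w\le F(w)\le z\le w$.

**Theorem 1.** Fix rational $\gamma\in[0.99,1)$ and $\gamma_R,\delta\in(0,1)$. Finding a stable policy is PLS-complete. This holds even with at most two actions per state, an acyclic agent model with nonnegative rewards, no pruned actions, and no ties.

**Proof Sketch:** Apply Lemma 4 to the network of Lemma 6.

The theorem also limits how accurately stability can be approximated. Call a safe policy *$\varepsilon$-stable* if no safe switch has $Q_H^\pi(s,a)-V_H^\pi(s)>\varepsilon$.

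**Corollary 1.** With human rewards in $[0,1]$, an $\varepsilon$-stable policy is reached after at most $|\mathcal S|/((1-\gamma)\varepsilon)$ switches. For the parameters of Theorem 1, it cannot be found in time polynomial in the input size and $\log(1/\varepsilon)$, unless every problem in PLS is solvable in polynomial time.

## EVALUATION

We examine PAG+ itself on two constructed domains. Both analyses are exact, and we report no experiments.

### Domain Descriptions

*1) Two Shortcuts.* There are two nonterminal states, $u$ and $v$. In the agent's model, actions 0 and 1 at $v$ pay $1$ and $\delta$ and then terminate. At $u$ they pay nothing and reach $v$ with probabilities $1$ and $\delta$, terminating otherwise. In the human's model, $\gamma=3/4$ and every action moves uniformly to $u$ or $v$. Action 1 pays $1$ at $u$ and $2$ at $v$, and action 0 pays nothing.

*2) Nested Resets.* This is an acyclic guarded network of units. A free unit $u_0$ has input $1$. Each level $i=1,\dots,n$ has units $a_{i,1},\dots,a_{i,4}$ and keys $k_{i,1},k_{i,4}$. The bits of $a_{i,1}$ and $a_{i,4}$ are locks, guarded by $k_{i,1}$ and $k_{i,4}$ respectively. The other two are free. Define *request* and *done* signals by

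$$r_1=y(u_0),\qquad r_{i+1}=r_i-y(a_{i,1})+y(a_{i,3}),\qquad d_i=y(a_{i,4}),\qquad d_{n+1}=r_{n+1}.$$

The input of $a_{i,1}$ is $r_i$, and that of $a_{i,l}$ is $y(a_{i,l-1})$ for $l>1$. Both keys of level $i$ have input $d_{i+1}$.

Finally, list the $M=6n+1$ units with $u_0$ first, then the $a_{i,l}$ in lexicographic order, then the keys. Subtract $\epsilon_m=4^{m-M-1}$ from the $m$-th input, and apply the second part of Lemma 4.

### Results

*1) Quality.* In Two Shortcuts, every policy except $(1,1)$ is safe. Scanning $u$ first, PAG+ moves from $(0,0)$ to $(1,0)$ and stops, with human values $(2.5,1.5)$. The safe policy $(0,1)$ has values $(3,5)$. So Theorem 2 of Hanni, Boateng, and Zhang, which asserts that the output is Pareto optimal, does not hold as stated. A dominating safe policy implies that an improving switch exists, but not that this switch is safe.

*2) Running Time.*

**Theorem 2.** Fix rational $\gamma,\gamma_R,\delta\in(0,1)$. Nested Resets has $12n+3$ states, at most two actions per state, two acyclic models, and size polynomial in $n$. On it, PAG+ performs at least $2^n$ sweeps, whatever scanning order is used in each sweep.

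**Proof Sketch:** The two locks of a level force the next level to finish twice, with a reset in between.

## CONCLUSIONS

We showed that the safety bound of SEP turns policy improvement into a complete local search problem at every fixed human discount factor in $[0.99,1)$. A faster greedy method can therefore be expected only for restricted models or approximate stability. PAG+ itself takes exponential time in the worst case at every fixed discount factor.

Theorem 1 uses a code with very large constants, rewards at exponentially different scales, and different dynamics in the two models. We leave open whether it extends to smaller discount factors or to shared dynamics.

## References

- Alon, N.; and Chung, F. R. K. 1988. Explicit construction of linear sized tolerant networks. *Discrete Math.* 72.
- Buss, S.; and Krajíček, J. 1994. An application of Boolean complexity to separation problems in bounded arithmetic. *Proc. London Math. Soc.* 69.
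- Chang, H. S. 2023. Approximate constrained discounted dynamic programming with uniform feasibility and optimality. arXiv:2308.03297.
- Fearnley, J. 2010. Exponential lower bounds for policy iteration. *ICALP*.
- Fearnley, J.; and Savani, R. 2015. The complexity of the simplex method. *STOC*.
- Feinberg, E. 2000. Constrained discounted Markov decision processes and Hamiltonian cycles. *Math. Oper. Res.* 25.
- Gan, J.; and Mandal, D. 2026. Subprocess-constrained Markov decision processes. arXiv:2611.21471.
- Hanni, A.; Boateng, A.; and Zhang, Y. 2023. Safe explicable planning. arXiv:2304.03773.
- Hansen, T. D.; Miltersen, P. B.; and Zwick, U. 2013. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *J. ACM* 60.
- Hollanders, R.; Delvenne, J.-C.; and Jungers, R. 2012. The complexity of policy iteration is exponential for discounted Markov decision processes. *CDC*.
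- Johnson, D.; Papadimitriou, C.; and Yannakakis, M. 1988. How easy is local search? *JCSS* 37.
- Lubotzky, A.; Phillips, R.; and Sarnak, P. 1988. Ramanujan graphs. *Combinatorica* 8.
- Melekopoglou, M.; and Condon, A. 1994. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA J. Comput.* 6.
- Pineda, L.; Wray, K.; and Zilberstein, S. 2015. Revisiting multi-objective MDPs with relaxed lexicographic preferences. *AAAI Fall Symposium*.
- Roth, R.; and Skachek, V. 2006. Improved nearly-MDS expander codes. *IEEE Trans. Inf. Theory* 52.
- Schäffer, A.; and Yannakakis, M. 1991. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20.
- Scherrer, B. 2016. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.* 41.
- Sipser, M.; and Spielman, D. 1996. Expander codes. *IEEE Trans. Inf. Theory* 42.
- Tanner, R. M. 1981. A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory* 27.
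- Ye, Y. 2011. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* 36.
- Zhong, H.; and Ye, Y. 2026. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.

## Appendix A: Proofs

### Proof of Lemma 1

Put $K=c/(1-\gamma^2)$. Solving (2) gives the following.

| Bits that are on | Output $y_p$ | Pull of $(p,b)$ |
|---|---|---|
| neither | $0$ | $(1+\gamma^2)t_b-c$ |
| only $(p,b)$ | $((1+\gamma^2)t_b-c)/2$ | $(1+\gamma^2)t_b-c$ |
| both | $-K$ | $t_b-K$ |

For a fixed configuration, every output is thus a 1-Lipschitz function of its node's input. By (3), the equations form a $\gamma$-contraction in the norm $\max_u|y_u|/\lambda_u$. They have a unique solution.

Create a two-action state for every bit, a one-action reference state $\bar u$ for every node, and $\bot$. Let $e_s$ be the point mass at $s$, and let $\mu_v$ be uniform on the bit states of node $v$. Put $q_{uv}=G_{uv}\lambda_v/(\gamma\lambda_u)$ and

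$$P_u^+=\sum_{v:\,q_{uv}>0}q_{uv}\mu_v+\sum_{v:\,q_{uv}<0}|q_{uv}|e_{\bar v}.$$

Define $P_u^-$ by exchanging $\mu_v$ and $e_{\bar v}$. By (3), both vectors have mass at most $1$ for a unit and at most $1/4$ for a pair. Use the following rewards and transitions, sending missing probability to $\bot$.

| State and action | Reward | Transition |
|---|---|---|
| unit $u$, action 1 | $h_u/\lambda_u$ | $P_u^+$ |
| unit $u$, action 0; also $\bar u$ | $0$ | $P_u^-$ |
| $(p,0)$, action 0 | $0$ | $2P_p^+$ |
| $(p,1)$, action 0 | $0$ | $2P_p^-$ |
| $(p,b)$, action 1 | $-c/\lambda_p$ | $\gamma e_{(p,1-b)}+(1-\gamma^2)(P_p^++P_p^-)$ |
| $\bar p$ | $0$ | $P_p^++P_p^-$ |

The fifth row has mass at most $\gamma+(1-\gamma^2)/2\le1$.

Fix a policy with values $V$. Set $y_u=\lambda_u(\mu_u\cdot V-V(\bar u))$ and define $\sigma_u$ by (1). Then

$$\gamma\lambda_u(P_u^+-P_u^-)\cdot V=\sigma_u-h_u.$$

For a unit, $Q(u,0)=V(\bar u)$ and $\lambda_u(Q(u,1)-Q(u,0))=\sigma_u$. Hence $y_u=x_u\sigma_u$.

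For a pair, set $v_b=\lambda_p(V(p,b)-V(\bar p))$. Since $V(\bar p)=\gamma(P_p^++P_p^-)\cdot V$, we have

$$\lambda_p\bigl(Q((p,b),0)-V(\bar p)\bigr)=-t_b,\qquad \lambda_p\bigl(Q((p,b),1)-V(\bar p)\bigr)=-c+\gamma^2v_{1-b}.$$

These give (2), and their difference is the pull. So the $y_u$ solve the network equations, which proves the lemma. ∎

The same construction can attach an acyclic network of units to an existing MDP. An existing difference $V(s)-V(s')$ serves as an output of weight 1, with $\mu=e_s$ and reference state $s'$. No old state leads to a new state, so the old values do not change.

### Proof of Lemma 2

We use the first table above. Since $K\ge1.5/0.0199>75$, part (a) follows. For (b), $|y_p|\le1.2+0.75<2$.

For (c), suppose first that both bits are off. Then the pull of $(p,b)$ is at least $1.98\cdot0.8-1.5>0$. If instead $(p,1-b)$ is on, its pull is $-(1+\gamma^2)t_b-c<0$. ∎

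### Proof of Lemma 3

Let $s_1,\dots,s_m$ be the two-action states, and add $\eta_l$ to the reward of action 1 at $s_l$. Under a fixed policy, the difference at $s_j$ becomes $c_0+\sum_l c_l\eta_l$, where $c_0$ is its old value.

The coefficient $c_j$ is the difference at $s_j$ in the MDP whose only reward is $1$, for action 1 at $s_j$. If the policy takes action 0 there, all values vanish and $c_j=1$. Otherwise $V(s_j)\ge1$ is the largest value, so $c_j\ge(1-\gamma)V(s_j)>0$.

Cramer's rule gives an integer $B\ge2$, computable in polynomial time and independent of the policy, such that every nonzero $|c_l|$ lies in $[1/B,B]$. Take $\eta=1/(4B^2)$ and $\eta_l=\eta^l$. The first nonzero term, of index $l\ge0$, has magnitude at least $\eta^l/B$. The later terms total at most $2B\eta^{l+1}=\eta^l/(2B)$. So $\epsilon=\eta^m/(2B)$ works. ∎

### Proof of Lemma 4

**The agent's model.** Pad the guards with gates $\mathrm{AND}(g,g)$ so that both inputs of a gate of depth $d$ have depth $d-1$. Keys have depth 0. Add a state for every gate, and use these rules.

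- A key pays $1$ when on and $\delta$ when off, and terminates.
- A free bit pays $1$ when off and $\delta$ when on, and terminates.
- An AND gate has one action, which pays nothing and moves to a uniformly random input.
- An OR gate has two actions, which pay nothing and move to its two inputs.
- Consider a lock whose guard has depth $d$. When off, it pays $\gamma_R^{d+1}$ and terminates. When on, it pays nothing and moves to the guard's output with probability $\delta$, terminating otherwise.
- Every other state has one action, which pays nothing and terminates.

Call a gate or key *full* if every key reachable from it under the policy is on. At depth $d$, its value lies in $[\delta\gamma_R^d,\gamma_R^d]$, and equals the optimum $\gamma_R^d$ exactly when it is full. Thus only locks can violate the bound, and

$$\text{a policy is safe}\iff\text{every lock that is on has a full guard output}. \tag{6}$$

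Every action has $Q_R^{\pi^*}\ge\delta V_R^{\pi^*}$, so none is pruned. If each guard is a single key, there are no gates, and the second part of the lemma follows.

**The human's model.** Start with Lemma 1 and apply Lemma 3. For each network bit $s$, let $A_s=Q(s,1)-Q(s,0)$ in the perturbed model, so that $|A_s|\ge\epsilon$. Add a one-action state $s^0$ that copies action 0 at $s$. Then $V(s)-V(s^0)=x_sA_s$.

Attach two free units with inputs $\pm(V(s)-V(s^0))/\epsilon$. At a stable policy, each has output $0$ or at least $1$. Together they reveal $x_s$ and, if $x_s=1$, the sign of $A_s$. Attach a circuit of NOR units that uses this information to compute the following.

1. It finds the first key $s$ that is on, has $A_s<0$, and can be turned off legally. Let $\hat x$ be $x$ with this key off. If there is no such key, let $\hat x=x$.
2. For every OR gate it chooses a *preferred* input. This is the first input that is true under $\hat x$, if there is one. Failing that, it is the first input that is true under $x$, and failing that, the first input.

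In the human's model, make each OR gate a unit with input $2o-1$, where $o\in\{0,1\}$ is the computed index of its preferred input. AND gates terminate with no reward. The attached network is acyclic and does not change any $A_s$. The agent's model treats the attached bits, other than the OR gates, as free.

**Correctness.** Let $\pi$ be stable, with restriction $x$. The attached free units compute as described. We show by induction on depth that each OR gate selects its preferred input, and that each gate is full exactly when it is true under $x$.

The step for an AND gate is immediate. Suppose an OR gate $g$ does not select its preferred input. Switching it is improving. If $g$ is true under $x$, so is its preferred input, and $g$ is full after the switch. If $g$ is false, it was not full before the switch. In either case no full gate ceases to be full, so the switch is safe by (6). This contradicts stability. Hence $g$ selects its preferred input, and it is full exactly when it is true.

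By (6), $x$ is legal. Suppose some bit wants to flip and can do so legally. By Lemmas 1 and 3, this is an improving switch. If it flips a free bit or a lock, or turns a key on, it is safe by (6), a contradiction.

Otherwise it turns a key off. Then $\hat x$ differs from $x$ at a key $s$ with $A_s<0$, and $\hat x$ is legal. By induction on depth, a gate that is true under $\hat x$ reaches only keys that are on in $\hat x$. So turning $s$ off is safe and improving, again a contradiction. Thus $x$ is stable.

Finally, apply Lemma 3 to the whole human model. This removes all ties and preserves every improving switch, so it creates no new stable policy. ∎

### Proof of Lemma 5

We use the construction of Lubotzky, Phillips, and Sarnak (1988) with the prime $401$. In time polynomial in $n$, it gives a simple $402$-regular graph on $\nu\ge n$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{401}<40.2$.

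Let $C$ be a Reed–Solomon code over $\mathbb F_{512}$ of length $402$, dimension $202$, and distance $201$. Consider labelings of the edges by $\mathbb F_{512}$ in which each vertex sees a word of $C$, in a fixed order of its edges. There are $201\nu$ edges and $200\nu$ linear constraints. So we can compute $n$ independent labelings, and map $w$ to their linear combination with coefficients $w$.

The positions of $E(w)$ are the pairs $(v,\varphi)$, where $v$ is a vertex and $\varphi$ is a nonzero $\mathbb F_2$-linear functional on $C$. The entry is $\varphi$ applied to the word seen at $v$. The map $E$ is linear and injective, and $N=(|C|-1)\nu$ with $|C|$ constant. Two distinct words of $C$ disagree on more than half of the functionals.

Given $\Lambda$, start with

$$D_v=\{\xi\in C:\varphi(\xi)\in\Lambda_{(v,\varphi)}\text{ for all }\varphi\}.$$

In each round, keep $\xi\in D_v$ only if, for every edge $e=vv'$, some $\xi'\in D_{v'}$ agrees with $\xi$ on $e$. After $\nu|C|$ rounds nothing changes. Output $\Lambda'_{(v,\varphi)}=\{\varphi(\xi):\xi\in D_v\}$.

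Every step is an AND/OR expression in the previous membership indicators, so this is a monotone circuit of polynomial size. Clearly $\Lambda'_j\subseteq\Lambda_j$. The local words of any $E(w)\in\Lambda$ are never deleted, which proves (a).

For (b), suppose that $U=\{v:|D_v|\ge2\}$ is nonempty at the end. Two words in $D_v$ differ on at least $201$ edges, and both are supported across each of these edges. So every vertex of $U$ has at least $201$ neighbors in $U$. The eigenvalue bound (Alon and Chung 1988) gives

$$201|U|<402|U|^2/\nu+40.2|U|,$$

so $|U|>2\nu/5$. At each $v\in U$, more than half of the lists of $\Lambda$ equal $\{0,1\}$. This makes more than $N/5$ such lists. Under the hypothesis of (b), $U$ is therefore empty, and every list of $\Lambda'$ has at most one element. ∎

### Proof of Lemma 6

**Admissibility.** Put $\rho=0.9$, so that $\rho^7<1/2$. Assign these weights.

| Node | Weight |
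|---|---|
| lock in stage $t\ge1$ | $\rho^t$ |
| pair in stage $t$ | $8.1\rho^{t-1}$ |
| $g_k$ | $5\rho^{T_k}$ |
| $m_{k,b}$ | $11\rho^{T_k}$ |
| proposal unit at depth $d$ | $5^d\rho^{T_n}$ |

Since $T_n=21D$, every proposal unit has weight at most $1=\rho^0$. Every last-stage lock has weight at most $\rho^{T_n}$. Condition (3) holds for NOR units because $4\le5\gamma$, for mirrors because $10\le11\gamma$, and for pairs because $2\le8.1\gamma/4$.

For a lock in stage $(i,t)$, we use $\rho^{70}<2^{-10}$ and $t\le T_i$ to get

$$0.81\rho^{t-1}+44\sum_{k<i}\rho^{T_k}\le0.9\rho^t+\tfrac{44}{1023}\rho^{T_i}\le\gamma\rho^t.$$

Now fix a stable configuration.

**Step 1: bounds.** A lock with negative input is off, so all lock outputs are nonnegative. Hence all NOR units have outputs in $[0,1]$. The two mirror inputs of a level are opposite numbers in $[-1,1]$. Therefore $y(m_{k,0})+y(m_{k,1})\le1$, and each mirror term in (5) is nonpositive.

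Suppose the outputs $y(\ell_{i,t-1,j,b})$ lie in $[0,1.2]$, as they do for $t=1$. Then $|\sigma(p_{i,t,j})|\le1.2$ by (4), and $y(p_{i,t,j})\le2$ by Lemma 2. So the locks of stage $t$ have input at most $1.2$, and outputs in $[0,1.2]$. By induction on $t$, these bounds hold everywhere, and Lemma 2 applies to every pair.

**Step 2: one stage.** Call level $k$ *mirrored* if $m_{k,z_k}$ is on with output $1$ and $m_{k,1-z_k}$ is off. Suppose all levels $k<i$ are mirrored. Then the mirror terms in (5) vanish at level $i$. For any lists $\Lambda$ in a stage of this level, the guards have two properties.

- **(G1)** If $w$ is $i$-valid and $E(w)\in\Lambda$, then all guards indexed by $(j,E(w)_j)$ are true. This follows from Lemma 5(a) and monotonicity.
- **(G2)** If at most $N/5$ pairs are jammed and some guard is true, then there is an $i$-valid $w$ with $E(w)\in\Lambda$, and the true guards are exactly those indexed by $(j,E(w)_j)$. Indeed, Lemma 5(b) and the nonemptiness test make every list of $\Lambda'$ a singleton, so the validity circuit is evaluated exactly.

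We claim that no pair of the stage is jammed. By Lemma 2(a), both bits of a jammed pair want to turn off. It suffices to show that one of them can do so legally. The keys of the stage occur only in its own guards, so this is clear if the stage is empty.

Suppose the stage is not empty. If more than $N/5$ pairs were jammed, its locks would have input less than

$$1+\frac{2N-75N/5}{10N}<0,$$

and would all be off. So (G2) applies and gives a string $w$. In a jammed pair $j$, turn off the bit $1-E(w)_j$. The lists still contain $E(w)$, so by (G1) every lock that is on keeps a true guard. This proves the claim.

By Lemma 2(b), every lock of the stage now has input in $[0.8,1.2]$. It is therefore on exactly when its guard is true. By (G2), **the stage is empty or holds an $i$-valid string.**

**Step 3: all levels.** We show by induction that every level is mirrored. If the earlier levels are mirrored, Step 2 applied to the last stage of level $i$ gives $y(g_i)=1-z_i$.

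Then $m_{i,z_i}$ has input $1$, so it is on. The other mirror has input $-1$. If it were on, its level would contribute $-2$ to (5) at all later levels. All locks of those levels would have input at most $1.2-2<0$ and would be off. These are the only locks whose guards use this mirror, so it could be turned off legally. This contradicts stability, so level $i$ is mirrored.

Step 2 thus applies to every stage.

**Step 4: propagation.** Suppose stage $(i,t-1)$ holds an $i$-valid string $w'$, where $t\ge1$. We claim that stage $(i,t)$ is nonempty.

If it were empty, all its keys could flip legally. By (4), pair $j$ has $t_b\ge0.8$ for $b=E(w')_j$. Lemma 2(c) then forces that bit to be on, so $E(w')\in\Lambda$. By (G1), some lock has a true guard. By Step 2 that lock is on, a contradiction.

So stage $(i,t)$ holds an $i$-valid string. Repeating this along the chain shows that $z_i=1$ whenever stage 0 holds an $i$-valid string.

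**Step 5: the fixed point.** The proposal circuit reads values that are $0$ or at least $0.8$, so it computes correctly. Let $w\in L$ be the string it selects. Stage 0 holds $F(w)$.

If $z=0^n$, then $w=z$. Otherwise let $i$ be the last index with $z_i=1$. Then $w$ is $i$-valid, so it agrees with $z$ through position $i$, after which $z$ is zero. In both cases $z\le w$.

Suppose $F(w)>z$, and let $i$ be the first position where they differ. Then $F(w)$ is $i$-valid and $z_i=0$, contrary to Step 4. Therefore

$$w\le F(w)\le z\le w.$$

Thus $z=w\in L$ and $F(z)=z$. ∎

### Proof of Theorem 1

For membership, take the safe policies as solutions, $\pi^*$ as the initial solution, and safe switches as the neighborhood. Use the objective $\sum_sV_H^\pi(s)$, which a switch raises exactly when it is improving. Safety and the objective are computable in polynomial time. By Cramer's rule, distinct objective values differ by at least $2^{-\mathrm{poly}}$. Scaling and rounding therefore give an equivalent integer objective.

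For hardness, take an instance of Ascent. Its network has polynomially many nodes, guards of polynomial size, and weights of polynomial bit length. Lemma 4 turns it into an SEP instance with the stated restrictions. Any stable policy restricts to a stable configuration. By Lemma 6, the string $z$ read from that configuration solves Ascent. ∎

### Proof of Corollary 1

The sum of the human's values lies in $[0,|\mathcal S|/(1-\gamma)]$. Each switch with advantage above $\varepsilon$ raises it by more than $\varepsilon$, which gives the upper bound.

For the lower bound, take the instances of Theorem 1. Map all human rewards, including that of $\bot$, into $[0,1]$ by one increasing affine map. This rescales all advantages by one positive factor. By Lemma 3, every improving switch then has advantage above a computable $\varepsilon=2^{-\mathrm{poly}}$. For this $\varepsilon$, every $\varepsilon$-stable policy is stable. ∎

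### Proof of Theorem 2

There are $6n+1$ units, each with a bit state and a reference state, and there is $\bot$. The network is acyclic, so both models are acyclic. Weights chosen in topological order have polynomial bit length.

**Removing the offsets.** Call a signal *ideal* if it is computed without the offsets $\epsilon_m$. Writing $x_{i,l}$ for the bit of $a_{i,l}$, the ideal signals satisfy

$$y(a_{i,l})=r_ix_{i,1}\cdots x_{i,l},\qquad r_{i+1}=r_i(1-x_{i,1}+x_{i,1}x_{i,2}x_{i,3}).$$

They all lie in $\{0,1\}$. Each input depends on earlier outputs with coefficients in $\{0,\pm1\}$.

Suppose that the $l$-th input differs from its ideal value by at most $2\epsilon_l$ for all $l<m$. The error inherited by the $m$-th input is then at most $\sum_{l<m}2\epsilon_l<\frac23\epsilon_m$. So its actual value minus its ideal value lies in $(-\frac53\epsilon_m,-\frac13\epsilon_m)$, which continues the induction.

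Since $\epsilon_m\le1/4$, a bit has positive pull if its ideal input is 1, and negative pull if it is 0. There are no ties. From now on all signals are ideal and are measured between sweeps.

**Counting sweeps.** Call a level *clean* if its six bits are off. Once $d_i=1$, it stays 1 as long as $r_i=1$. We prove the following by downward induction on $i$.

> Suppose levels $i,\dots,n$ are clean and $r_i=1$, and that $r_i$ stays 1 until $d_i=1$. Then $d_i$ eventually becomes 1, and this takes at least $\tau_i=2^{n+1-i}-1$ sweeps.

The case $i=n+1$ is trivial. For $i\le n$, the run has three phases.

*First completion.* Initially $r_{i+1}=1$. While $d_{i+1}=0$, both keys of level $i$ stay off, so $a_{i,1}$ is blocked and the level stays clean. By induction, $d_{i+1}$ becomes 1 after at least $\tau_{i+1}$ sweeps. In the next sweep both keys turn on. The lock $a_{i,1}$ turns on in that sweep or the following one, while $a_{i,2},a_{i,3},a_{i,4}$ are still off.

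*Reset.* Now $r_{i+1}=0$, so all deeper signals are 0. The next sweep turns on $a_{i,2}$ and turns off every deeper $a_{j,l}$. It also turns off $k_{i,4}$, whose lock stays off. During the sweep after that, $r_{i+1}$ is still 0. That sweep turns off all deeper keys, since their locks stay off, and turns on $a_{i,3}$. The deeper levels are now clean, and $r_{i+1}=1$.

*Second completion.* The lock $a_{i,4}$ is blocked until $k_{i,4}$ turns on, which requires $d_{i+1}=1$. By induction this happens after at least $\tau_{i+1}$ more sweeps. Within two further sweeps $a_{i,4}$ turns on, and $d_i=1$.

The total is at least $2\tau_{i+1}+1=\tau_i$, and no step depended on the scanning order.

PAG+ starts with exactly the keys on, so $r_1=0$. Its first sweep turns on $u_0$ and turns off every key. All levels are then clean, and $r_1=1$ from then on. It therefore performs at least $1+\tau_1=2^n$ sweeps. ∎
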